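# Sharp Limits on the Use of a Degree Distribution in the Sparse Link Prediction Problem

Claude

*Autonomous unpublished manuscript*

Lee et al. (2015) predict a network with an integer program that maximizes the total link score subject to a node degree distribution. We ask how many errors any method can correct with this information. We assume that the future network is uniformly random with a known, bounded degree distribution, and that it is hidden among linearly many random candidate links with independent noisy scores. We determine the largest fraction of the errors of the best score threshold that can be removed, over all score distributions. It is an explicit total variation distance, and it is less than one exactly when two consecutive degrees occur, as in a power law. Without consecutive degrees, the integer program makes O(1) expected errors below a positive noise level. We also give an explicit noise level above which every method makes linearly many errors. This level is the sharp threshold for a class of distributions with degrees spaced by two. The class includes the log-concave ones and truncated power laws on the odd degrees with exponent between 0 and 1.63.

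*Keywords*: analysis of algorithms; link prediction; degree distribution; planted subgraph; lower bound

## 1. Introduction

The link prediction problem asks which pairs of nodes will be connected in a future network. The usual solution gives each candidate link a score and predicts the links with the highest scores (Liben-Nowell and Kleinberg 2007). Lee et al. (2015) call this *simple ordering* (SO), and they propose to regularize it with the node degree distribution. Given a candidate set $E$, scores $s_e$, and a degree vector $\hat b$, they solve

$$(\mathrm{P_{DD}})\qquad \max\Big\{\sum_{e\in G'}s_e\ \Big|\ G'\subseteq E,\ \deg_{G'}\le b\text{ for some permutation } b\text{ of }\hat b\Big\}.$$

They show that $(\mathrm{P_{DD}})$ is NP-hard and report that a heuristic for it often improves on SO, particularly when the true future distribution is supplied.

It is natural to ask how much more could be gained. Suppose that the distribution is known exactly, that the scores are calibrated, and that computing time is unlimited. Can the distribution then correct most of the errors of SO?

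In this study, we answer this question for a sparse random model. The future network is uniform among the graphs with a fixed degree distribution $p$ of finite support and mean $\mu$. All its links are candidates, as are linearly many random false links, and the scores are independent given the network. Their noise is measured by a Bhattacharyya coefficient $\beta>0$. Put $p^*_c=(c+1)p_{c+1}/\mu$ and

$$\kappa=\sum_{c,c'}\min\{p^*_cp^*_{c'},\,p_cp_{c'}\},\qquad A=\sum_d\sqrt{(d+1)(d+2)p_dp_{d+2}},\qquad \Lambda=\frac{\mu+A}{\sqrt\mu}.$$

In this model we prove the following.

(i) For all score distributions, every method asymptotically makes at least $\kappa$ times as many errors as optimally tuned SO. The constant is the best possible for every $p$. It is positive exactly when $p$ contains two consecutive degrees.

(ii) If $p$ contains no two consecutive degrees, then $(\mathrm{P_{DD}})$ makes $O(1)$ expected errors for all sufficiently small fixed $\beta$, whereas SO makes linearly many.

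(iii) If $\beta\Lambda>1$, every method makes linearly many errors. When the degrees are spaced by two and satisfy the ratio condition (L) of §5, this bound is sharp. The program $(\mathrm{P_{DD}})$ then recovers almost the whole network for $\beta\Lambda\le1$, and a linear-time method reaches any prescribed error rate for $\beta\Lambda<1$.

The value of a degree distribution therefore depends on its arithmetic structure. With a power law of exponent 1.36 on $\{1,\dots,10\}$, at least 43% of the errors of SO remain. With the same law restricted to the odd degrees, almost all of them can be corrected up to an explicit noise level.

Earlier work is reviewed in §2, and the model is defined in §3. We prove the lower bounds in §4 and the matching upper bounds in §5. Examples follow in §6 and conclusions in §7.

## 2. Background

Degree priors have also been used for network estimation by Huang and Jebara (2009) and Tang et al. (2016). The closest theoretical results concern *planted subgraphs*. There one asks when recovery is *almost exact*, meaning that the fraction of wrong links tends to zero.

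*Planted matchings*: Moharrami et al. (2021) analyzed exponential weights. Semerjian et al. (2020) predicted the threshold $\beta=1$ for general weights, and Ding et al. (2023) proved it in the bipartite model.

*Planted $k$-factors*: For a spanning $k$-regular graph, Sicuro and Zdeborová (2021) predicted the threshold $k\beta^2=1$ by the cavity method. Gaudio et al. (2025a) proved the unweighted case.

*Planted cycles*: Gaudio et al. (2025b) hid cycles covering an unknown fraction $\delta$ of the nodes in an unweighted random graph of mean degree $\lambda$. They obtained the threshold $\lambda=(\sqrt{2\delta}+\sqrt{1-\delta})^{-2}$ and a polynomial-time algorithm below it. This is the result nearest to ours, because the assignment of degrees to nodes is unknown.

All three threshold formulas are instances of $\beta\Lambda=1$. We know of no earlier threshold in this regime for general degree distributions, and of no earlier form of the dichotomy (i)–(ii). Hou and Liu (2026) treat broad families of hidden graphs, but under assumptions on the weights that lead to a Kullback–Leibler threshold.

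Our analysis of $(\mathrm{P_{DD}})$ extends the first-moment argument of Ding et al. and Gaudio et al. Their lower bounds construct exponentially many long cycles, and ours takes a different route through three ideas from coding theory. These are the erasure decomposition of Richardson et al. (2001), the gradual disclosure behind the area theorem (Méasson et al. 2008), and, for the fast algorithm, the tracking of Bhattacharyya coefficients (Richardson and Urbanke 2008). Liu and Urbanke (2020) prove a related stability bound for optimal decoding of parity-check codes.

## 3. A Noisy-Score Model

Let $p$ be a fixed distribution on the nonnegative integers with largest value $u$ and mean $\mu>0$, and put $z_d=d!\,p_d$. Let $\hat b\in\mathbb Z_+^N$ have even sum $2m$, with $Np_d+O(1)$ entries equal to $d$ for each $d$ in the support and no other entries. Let $\mathcal G$ be the set of simple graphs on $V=\{1,\dots,N\}$ whose degree vector is a permutation of $\hat b$. The future network $G$ is uniform in $\mathcal G$.

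Each link of $G$ is a *true* candidate and receives a raw score $y_e$ with density $f$. Every other pair is a *false* candidate with probability $\lambda/N$, and then receives a raw score with density $g/\lambda$. Thus $\int g=\lambda$. These choices are independent given $G$. The densities are fixed, and their reference measure is arbitrary, so discrete scores are allowed. The *noise level* is

$$\beta=\int\sqrt{fg},$$

and we assume $\beta>0$ throughout. The *state* $x_e$ is 1 for a true candidate and 0 for a false one.

**Problem 1** (Link Prediction with a Known Degree Distribution).
*Instance*: $\hat b$, $p$, $f$, $g$, and the observation $Y$, which consists of the candidate set $E$ and its raw scores.
*Goal*: Find $\hat G$ minimizing the expected number of errors $\mathbb E|\hat G\triangle G|$.

Let $\mathrm{err}^*=\liminf_{N\to\infty}\min_{\hat G}\mathbb E|\hat G\triangle G|/N$. Among rules that judge each link by its own score, the asymptotically best one orders the links by $f/g$ and accepts those with $\mu f>g$. Its limiting error is

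$$\mathrm{err}_{\rm SO}=\tfrac12\int\min\{\mu f,g\}>0.$$

We use two standard facts about bounded-degree random graphs (Bollobás 1980, van der Hofstad 2024). First, given its degrees, $G$ arises from a uniform pairing of $2m$ half-edges conditioned on being simple. This event has probability bounded away from zero.

Second, the neighborhood of fixed radius around a random candidate converges to the following tree, and the empirical frequencies of neighborhoods converge in probability. The root link is true with probability $\mu/(\mu+\lambda)$. At an end of a link in state $x$, the number of further true links has law $p^*$ if $x=1$ and law $p$ if $x=0$. The number of further false links is independently Poisson($\lambda$). Different branches grow independently.

A *channel* $W=(W_0,W_1)$ is the pair of densities of an observation given the state of a link. Define a new channel $TW$ as follows. At one end of the link, list the further links in random order, each with its score $y_i$ and an independent observation $o_i$ of its state through $W$. For a list of length $n$, put

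$$F_i=f(y_i)W_1(o_i),\qquad \bar F_i=g(y_i)W_0(o_i),\qquad \pi(S)=\prod_{i\in S}F_i\prod_{i\notin S}\bar F_i.$$

There are $c$ further true links with probability $z_{c+x}/(c!\,\mu^x)$, so

$$(TW)_x=\frac{e^{-\lambda}}{n!\,\mu^x}Z_x,\qquad Z_x=\sum_{S\subseteq\{1,\dots,n\}}z_{|S|+x}\,\pi(S).\tag{1}$$

The channel $T^tW$ shows $t$ generations of the tree and observes the states in generation $t$ through $W$.

The *overlap* of $W$ is $\mathrm{ov}(W)=\int\min\{W_0,W_1\}$. A *degradation* of $W$ is obtained by randomly processing its output. Degradation cannot decrease the overlap, and if $W'$ is a degradation of $W$, then $TW'$ is a degradation of $TW$.

## 4. Lower Bounds

### 4.1. The Fraction of Errors That Must Remain

**Theorem 1.** *In the model of §3, $\mathrm{err}^*\ge\kappa\,\mathrm{err}_{\rm SO}$ for all $p,f,g$. For every $p$, the infimum of $\mathrm{err}^*/\mathrm{err}_{\rm SO}$ over $f,g$ equals $\kappa$.*

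The supremum of the fraction of errors that can be removed is thus $1-\kappa$, the total variation distance between $p^*\otimes p^*$ and $p\otimes p$. Note that $\kappa>0$ if and only if $p_dp_{d+1}>0$ for some $d$.

*Proof.* Since $\beta>0$, there are a probability density $h$ and $\varepsilon\in(0,1)$ with $\varepsilon h\le\min\{f,g/\lambda\}$. Generate the scores by flagging each candidate independently with probability $\varepsilon$. Draw flagged scores from $h$ and the others from the appropriate residual density.

Choose a random candidate $e$. Let $M$ consist of $e$ and all other flagged candidates that share no node with $e$ or with another flagged candidate. The *type* of a candidate is the unordered pair $\{c,c'\}$ of the numbers of other true links at its ends. Because $M$ is a matching, the types of its members are determined by the states outside $M$. Let $M_e$ be the set of members having the type of $e$.

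Disclose all flags except that of $e$, all states outside $M_e$, and the number $k$ of true links in $M_e$. Every choice of $k$ true links in $M_e$ gives a graph in $\mathcal G$, and all these graphs produce $E$ with the same probability. The scores in $M_e\setminus\{e\}$ carry no information. The posterior odds that $e$ is true are therefore

$$k\,f(y_e)\ :\ (|M_e|-k)\,g(y_e)/\lambda.$$

In the limiting tree, a link of type $\{c,c'\}$ is flagged and has no flagged neighbor with probability $\varepsilon(1-\varepsilon)^{c+c'}e^{-2\lambda\varepsilon}$, whatever its state. Hence the ratio $k:(|M_e|-k)$ converges in probability to $\mu p^*_cp^*_{c'}:\lambda p_cp_{c'}$. Summing the resulting minimum error probabilities over the $(\mu+\lambda)N/2+o(N)$ candidates gives

$$\mathrm{err}^*\ge\frac12\sum_{c,c'}\int\min\{\mu p^*_cp^*_{c'}f,\ p_cp_{c'}g\}\ge\kappa\,\mathrm{err}_{\rm SO}.$$

For sharpness, use two raw scores, *sure* and *doubtful*, with $f=(1-\varepsilon,\varepsilon)$ and $g=(0,\varepsilon\mu)$. Then $\mathrm{err}_{\rm SO}=\varepsilon\mu/2$. Accept every sure link. Accept a doubtful link with $c$ and $c'$ sure links at its ends if $p^*_cp^*_{c'}>p_cp_{c'}$. In either state, these counts give its type with limiting probability $1-O(\varepsilon)$. The limiting error is $(\varepsilon\mu/2)(\kappa+O(\varepsilon))$, and we let $\varepsilon\to0$. □

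### 4.2. A Noise Level Above Which Errors Must Remain

Theorem 1 gives no obstruction when there are no consecutive degrees. The next bound applies to every distribution.

**Theorem 2.** *In the model of §3, if $\beta\Lambda>1$, then $\mathrm{err}^*>0$.*

We first show that a small uncertainty grows on the tree. We then create such an uncertainty by adding a few nodes, and show that their removal costs little entropy.

**Lemma 1.** *If $\beta\Lambda>1$, there are $\ell\ge1$ and $\varepsilon_0>0$ such that $\mathrm{ov}(T^\ell W)\ge2\min\{\mathrm{ov}(W),\varepsilon_0\}$ for every channel $W$.*

*Proof.* Let $I_\varepsilon$ erase the state with probability $\varepsilon$ and reveal it otherwise. If $\mathrm{ov}(W)\ge\varepsilon$, then $W_0$ and $W_1$ have a common part of mass $\varepsilon$, so $W$ is a degradation of $I_\varepsilon$. It suffices to find $\ell$ such that $\mathrm{ov}(T^\ell I_\varepsilon)\ge2\varepsilon$ for all small $\varepsilon$.

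Consider the event that exactly one link of generation $\ell$ is erased. Let $x_0$ be the input state. Let $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$ be the states and scores on the path to the erased link. Let $c_i$ count the true links off the path at its $i$th node. Given $x_{i-1}=x$, the expected number of continuations with $x_i=x'$ and $c_i=c$ has score density

$$a(x,x',c,y)=\frac{z_{c+x+x'}}{c!\,\mu^x}\,f(y)^{x'}g(y)^{1-x'}.$$

Write $a_{\mathbf x}=\prod_ia(x_{i-1},x_i,c_i,y_i)$.

Given the $c_i$, the law of the branches off the path does not depend on $\mathbf x$. Here we use that removing a distinguished point from a Poisson process leaves a Poisson process. These branches contain no erasure with probability tending to one as $\varepsilon\to0$. The observation is determined by the $y_i$ and these branches, so it is unchanged when $\mathbf x$ is replaced by $\mathbf 1-\mathbf x$. Consequently,

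$$\liminf_{\varepsilon\to0}\frac{\mathrm{ov}(T^\ell I_\varepsilon)}{\varepsilon}\ge K_\ell:=\sum_{\mathbf x:\,x_0=1}\ \sum_{c_1,\dots,c_\ell}\int\min\{a_{\mathbf x},a_{\mathbf 1-\mathbf x}\}.$$

The $i$th factor of $\sqrt{a_{\mathbf x}a_{\mathbf 1-\mathbf x}}$ is

$$\frac{z_{c_i+1}\sqrt{fg}}{c_i!\sqrt\mu}\quad\text{if }x_i\ne x_{i-1},\qquad\frac{\sqrt{z_{c_i}z_{c_i+2}\,fg}}{c_i!\sqrt\mu}\quad\text{if }x_i=x_{i-1}.$$

These have total masses $\beta\sqrt\mu$ and $\beta A/\sqrt\mu$. Thus $\sqrt{a_{\mathbf x}a_{\mathbf 1-\mathbf x}}/(\beta\Lambda)^\ell$ is a probability density, under which the triples $(|x_i-x_{i-1}|,c_i,y_i)$ are independent and identically distributed.

Put $\sigma_i=2x_i-1$. Then $L:=\log(a_{\mathbf x}/a_{\mathbf 1-\mathbf x})=\sum_i\sigma_{i-1}\xi_i$, where $\xi_i$ is a fixed function of the $i$th triple. It has finite variance because $\sqrt{fg}\log^2(f/g)=O(f+g)$. The martingale $\sum_i\sigma_{i-1}(\xi_i-\mathbb E\xi_i)$ has second moment $O(\ell)$. So does $\sum_i\sigma_{i-1}$, since $\mathbb E\sigma_i\sigma_j=\theta^{|i-j|}$ with $\theta=(A-\mu)/(A+\mu)\in[-1,1)$. Hence $\mathbb E|L|=O(\sqrt\ell)$, and Jensen's inequality gives

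$$K_\ell=(\beta\Lambda)^\ell\,\mathbb Ee^{-|L|/2}\ge(\beta\Lambda)^\ell e^{-O(\sqrt\ell)}.$$

Choose $\ell$ with $K_\ell>2$. □

In the next lemma, a pairing of an odd set leaves one element unused.

**Lemma 2.** *Let an exchangeable degree vector on $V$ take values in the support of $p$, with histogram at expected $\ell_1$ distance $O(\sqrt N)$ from $Np$. Let $G_1$ be the multigraph given by a uniform pairing of its half-edges. Then $G_1$ and $G$ can be coupled to differ in $O(\sqrt N)$ links in expectation.*

*Proof.* Change the degrees of randomly chosen nodes in the overrepresented classes to obtain a uniform permutation of $\hat b$. The old and new sets of half-edges $S,S'$ satisfy $\mathbb E|S\triangle S'|=O(\sqrt N)$. Take a uniform pairing of $S\cup S'$. Keep the pairs inside $S$ and pair the rest of $S$ uniformly, and do the same for $S'$. By symmetry both pairings are uniform. They differ in $O(|S\triangle S'|+1)$ pairs.

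It remains to condition on simplicity. A function $\varphi$ of a uniform pairing that changes by $O(1)$ when two pairs are switched has variance $O(N)$ (Wormald 1999, Theorem 2.19). By the Cauchy–Schwarz inequality,

$$|\mathbb E[\varphi\mid\text{simple}]-\mathbb E\varphi|\le\big(\operatorname{Var}\varphi/\Pr(\text{simple})\big)^{1/2}=O(\sqrt N).$$

This holds uniformly over functions that are 1-Lipschitz in the number of differing pairs. Kantorovich–Rubinstein duality gives the remaining coupling. □

*Proof of Theorem 2.* Let $H$ denote entropy in nats. Fix $\tau\in(0,1)$ with $(1-\tau)\beta\Lambda>1$.

*Step 1: An auxiliary model.* For $\eta\in(0,1)$, add $\lfloor\eta N\rfloor$ *free* nodes to $V$, making $N'$ nodes. Draw the degrees independently, from $p$ on $V$ and from Poisson($\mu$) on the free nodes, conditioned on an even sum. Pair the half-edges uniformly to form the true links. Independently, put a false link on each pair of nodes with probability $\lambda/N'$. Draw the scores as before. Let $Y_0$ be the observed scored multigraph, with parallel links in random order, and let $X$ be its vector of states.

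The local limit is the tree of §3, except that each node is free with probability $\eta'=\eta/(1+\eta)$. At a free node, the number of further true links is Poisson($\mu$) for either input state. The corresponding operator $T_\eta$ therefore gives an output independent of the input with probability $\eta'$, and otherwise acts as $T$. In particular, $T_\eta W$ is a degradation of $TW$, and $\mathrm{ov}(T_\eta W)\ge\eta'$.

*Step 2: Its entropy is linear, uniformly in $\eta$.* Give the links independent uniform times in $[0,1]$. Let $Y_\tau$ consist of $Y_0$ and the states of the links with time at most $\tau$. Apply the chain rule in time order and keep only the terms with time at most $\tau$. Since conditioning reduces entropy,

$$H(X\mid Y_0)\ge\tau\,\mathbb E\sum_eh_2\big(\Pr(x_e=1\mid Y_\tau)\big),\tag{2}$$

where $h_2$ is the binary entropy function.

Regard the disclosure of a state as part of the score. Then $Y_\tau$ is an auxiliary observation with noise level $(1-\tau)\beta$ and SO error $(1-\tau)\mathrm{err}_{\rm SO}$. For the rest of this step, $f,g,T,T_\eta$ refer to these enlarged scores. Lemma 1 supplies an $\varepsilon_0$ that does not depend on $\eta$. The channel $T_\eta^tI_0$ is a degradation of $T^{t-1}(T_\eta I_0)$, and $\mathrm{ov}(T_\eta I_0)>0$. Iterating the lemma gives a depth $t=t(\eta)$ with $\mathrm{ov}(T_\eta^tI_0)\ge\varepsilon_0$.

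For a random link $e$, disclose in addition all states except those of $e$ and of the links in generations below $t$ around it. With probability $1-o(1)$, this neighborhood is a tree. Put $z^v_d=z_d$ on $V$ and $z^v_d=e^{-\mu}\mu^d$ on free nodes. A true multigraph with $m'$ links has probability proportional to $\prod_vz^v_{d_v}/(2m'-1)!!$, apart from factors for loops and parallel links. Those factors do not depend on the undisclosed states. Since $2m'/N'\to\mu$ in probability, the posterior of these states is proportional to

$$(1+o(1))\prod_vz^v_{d_v(x)}\prod_{e'}\big(f(y_{e'})/\mu\big)^{x_{e'}}g(y_{e'})^{1-x_{e'}}.$$

By (1), the same expression without $o(1)$ is the posterior on the limiting tree.

On that tree, the two ends of $e$ give conditionally independent observations through $T^t_\eta I_0$. The minimum probability of misjudging $e$ is therefore at least $2(1-\tau)\mathrm{err}_{\rm SO}\,\varepsilon_0^2/(\mu+\lambda)$. Using $h_2(q)\ge\min\{q,1-q\}$ in (2), we obtain

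$$H(X\mid Y_0)\ge c_0N-o(N),\qquad c_0=\tau(1-\tau)\,\varepsilon_0^2\,\mathrm{err}_{\rm SO}.\tag{3}$$

*Step 3: Return to the original model.* We convert $Y_0$ into $Y$ using two disclosures and independent randomness.

First disclose the states of all links at free nodes. Given $Y_0$, this has entropy $O(\eta N)$. Delete the free nodes, pair the loose true half-edges on $V$ uniformly, and give the new links fresh scores from $f$. By symmetry, the resulting true multigraph $G_1$ comes from a uniform pairing. Its degree vector satisfies the hypothesis of Lemma 2, because the parity condition has probability bounded away from zero. Draw $G$ from that coupling, independently of everything else given $G_1$.

Next, list all pairs and loops on which $G_1$ and $G$ differ or which carry more than one link. Disclose this list, the states of the links on it, and which listed pairs belong to $G$. The expected number of pairs carrying both a true and a false link is $O(1)$. The list thus has expected length $O(\sqrt N)$, and the disclosure has entropy $O(\sqrt N\log N)$.

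On a listed pair in $G$, put a single link with a fresh score from $f$. On any other listed pair or loop, keep only the false link, if there is one. Finally, add false links with fresh scores independently on the empty pairs, raising their total probability from $\lambda/N'$ to $\lambda/N$. Call the result $Y$.

The pair $(G,Y)$ has exactly the law of §3. The observation $Y$ is a function of $Y_0$, the disclosures, and the independent randomness. Together with $G$, these data determine $X$. Therefore

$$H(X\mid Y_0)\le H(G\mid Y)+O(\eta N)+o(N).$$

For a sufficiently small fixed $\eta$, (3) gives $H(G\mid Y)\ge c_0N/2$ for all large $N$.

*Step 4: From entropy to errors.* We may assume that $\hat G\subseteq E$ and that $\hat G$ is a function of $Y$. Then $G$ is determined by $Y$ and the set of misjudged candidates. Subadditivity and concavity of entropy give

$$H(G\mid Y)\le\mathbb E|E|\cdot h_2\big(\mathbb E|\hat G\triangle G|/\mathbb E|E|\big).\tag{4}$$

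As $\mathbb E|E|=\Theta(N)$, it follows that $\mathrm{err}^*>0$. □

## 5. Solution Methodology

For $d$ in the support of $p$, let $r_d=\sqrt{z_{d+2}/z_d}$. The bound of Theorem 2 is attained under the following condition.

**Condition (L).** The support of $p$ is $\{l,l+2,\dots,u\}$, and $r_{d+2i}\le(2i+1)\,r_d$ whenever $i\ge0$ and both $d$ and $d+2i$ are in the support.

### 5.1. Errors of $(\mathrm{P_{DD}})$

We use the calibrated scores $s_e=C_0+\log(f(y_e)/g(y_e))$. Infinite logarithms are replaced by finite numbers of sufficiently large magnitude, and $C_0$ is taken larger still. Since $G$ is feasible, every optimum has $m$ links. It therefore belongs to $\mathcal G$ and maximizes the likelihood there.

**Theorem 3.** *In the model of §3, let $\hat G$ be any optimum of $(\mathrm{P_{DD}})$ with these scores.*

(a) *If $p$ has no two consecutive degrees and $\beta<\mu^{-1/2}e^{-2u/\mu}$, then $\mathbb E|\hat G\triangle G|=O(1)$.*

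(b) *Under* (L), *$\mathbb E|\hat G\triangle G|$ is $O(1)$ if $\beta\Lambda<1$ and $O(\sqrt{N\log N})$ if $\beta\Lambda=1$.*

*Proof.* Let $n_k$ count the graphs $G'\in\mathcal G$ with $|G\setminus G'|=k$. Apply Markov's inequality to the square root of the likelihood ratio of $G'$ to $G$. Each removed link contributes a factor $\beta$, and each added pair contributes $\beta/N$. Hence

$$\Pr(|\hat G\triangle G|=2k)\le(\beta^2/N)^k\,\mathbb En_k.\tag{5}$$

Fix the degree vector $(d_v)$ of $G$. Write the degrees of $G'$ as $d_v+\delta_v$, and let $\delta_v^\pm$ be the positive and negative parts of $\delta_v$. Put $R=G\setminus G'$. The added links have degrees $\deg_R(v)+\delta_v\ge\delta_v^+$, so there are at most $(2k-1)!!/\prod_v\delta_v^+!$ choices for them. Thus

$$n_k\le(2k-1)!!\sum_\delta\frac{\#\{R\subseteq G:\ |R|=k,\ \deg_R(v)\ge\delta_v^-\ \text{for all } v\}}{\prod_v\delta_v^+!},\tag{6}$$

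where $d+\delta$ ranges over the distinct permutations of $\hat b$.

The right side is defined for every pairing. At the cost of a constant factor, we take its expectation under a uniform pairing. For a fixed set of $t$ half-edges, the expected number of sets $R$ covering it is

$$\binom mk\binom{2k}t\Big/\binom{2m}t.\tag{7}$$

(a) Here $|\delta_v|\ne1$ for all $v$. Fix $t=\sum_v\delta_v^+=\sum_v\delta_v^-\le2k$, and sum over $\delta^+$ and $\delta^-$ separately. The sum of $1/\prod_v\delta_v^+!$ is at most the coefficient of $q^t$ in $(e^q-q)^N$. Since $e^q-q\le e^{q^2}$, evaluation at $q^2=t/(2N)$ bounds it by $(2eN/t)^{t/2}$, read as 1 when $t=0$. Replacing $q$ by $uq$ shows that at most $u^t(2eN/t)^{t/2}$ sets of $t$ half-edges meet no node exactly once.

The quantity (7) is at most $\binom mk(k/m)^t$, and $(2k-1)!!\binom mk\le(2m)^k$. Using $(ea/t)^t\le e^a$, we get

$$\mathbb En_k\le C(2m)^k\sum_{t=0}^{2k}\Big(\frac{2euNk}{mt}\Big)^t\le C'(2k+1)\big(N\mu e^{4u/\mu}\big)^k.$$

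The last step uses $2m=N\mu+O(1)$ and $k\le m$. Now (5) proves (a).

(b) Here every $\delta_v$ is even. Fix $2j=\sum_v\delta_v^+=\sum_v\delta_v^-$. Because the degree distribution is preserved, we may multiply each term of (6) by

$$\prod_v\sqrt{z_{d_v+\delta_v}/z_{d_v}}=1.$$

For degrees in the support, (L) gives

$$\sqrt{z_{d+2i}/z_d}\le(2i-1)!!\,r_d^{\,i},\qquad\sqrt{z_{d-2i}/z_d}\le(2i-1)!!\,r_{d-2}^{-i}.\tag{8}$$

A node with $\delta_v=2i>0$ now contributes at most $(r_{d_v}/2)^i/i!$. The sum over $\delta^+$ is therefore at most $w_+^j/j!$, where

$$w_+=\tfrac12\sum_vr_{d_v}=NA/2+O(1).$$

For the decreases, give weight $1/r_{d_v-2}$ to each pair of half-edges at a node $v$ with $d_v>l$. The total weight is

$$w_-=\sum_{v:\,d_v>l}\binom{d_v}2\Big/r_{d_v-2}=NA/2+O(1).$$

Give a set of disjoint pairs the product of their weights. If $R$ covers at least $2i$ half-edges at $v$, it covers at least $(2i-1)!!$ sets of $i$ disjoint pairs there. By (8), for fixed $R$ the sum over $\delta^-$ is at most the total weight of the sets of $j$ disjoint pairs covered by $R$.

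Let $M_j$ be the total weight of all sets of $j$ disjoint pairs, and let $\omega=\max\{w_+,w_-\}/m=A/\mu+O(1/N)$. We claim that $M_j\le\binom mj\omega^j$. This follows by the shifting argument of Motzkin and Straus (1965). The quantity $M_j$ is affine in the weights of any two intersecting pairs jointly, so we can move all the weight of one to the other without decreasing it. Repeating this leaves at most $m$ disjoint pairs, and Maclaurin's inequality proves the claim.

Combine these bounds with (7) and $\binom{2m}{2j}\ge\binom mj^2$. With $\rho=e^{-(k-1)/(4m)}$, we obtain

$$\begin{aligned}\mathbb En_k&\le C(2k-1)!!\binom mk\sum_{j=0}^k\binom{2k}{2j}\omega^{2j}\frac{m^j}{j!\binom mj}\\&\le C(2m)^k\sum_{j=0}^k\binom{2k}{2j}\omega^{2j}\prod_{i=j}^{k-1}\Big(1-\frac im\Big)\\&\le C(2m)^k(\omega+\rho)^{2k}\ \le\ C'(N\Lambda^2)^ke^{-ck^2/N}\end{aligned}$$

for a constant $c>0$. The third inequality holds because the product is at most $\rho^{2k-2j}$. The last uses $\rho\le1-(k-1)/(8m)$.

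For $\beta\Lambda<1$, the bound (5) decays geometrically in $k$. For $\beta\Lambda=1$, it gives probability $O(1/N)$ to the event $k\ge C''\sqrt{N\log N}$ for a large constant $C''$. □

Theorems 1–3 combine as follows.

**Corollary 1.** *In the model of §3, there are scores with $\beta>0$ and $\mathrm{err}^*=0$ if and only if $p$ has no two consecutive degrees. Under* (L), *$\mathrm{err}^*=0$ if and only if $\beta\Lambda\le1$.*

### 5.2. A Linear-Time Scheme

Below the threshold, the NP-hard program can be replaced by belief propagation. Each end of each candidate starts with the message $(1,1)$. In one round, the message from node $v$ to link $e$ becomes $(Z_0,Z_1/\mu)$. It is computed by (1) from the other candidates at $v$, with $(W_0,W_1)$ taken to be the messages from their opposite ends. After $t$ rounds, a link with messages $W,W'$ is accepted if

$$\mu f(y_e)W_1W_1'>g(y_e)W_0W_0'.$$

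Both $Z_0$ and $Z_1$ can be read from the coefficients of $\prod_i(\bar F_i+qF_i)$ up to degree $u$. A round therefore takes $O(N)$ expected arithmetic operations.

**Theorem 4.** *In the model of §3 and under* (L), *for fixed $t$ this scheme makes at most $\tfrac12\sqrt\mu\,\beta\,(\beta\Lambda)^{2t}N+o(N)$ expected errors.*

*Proof.* Write $\mathrm{bh}(W)=\int\sqrt{W_0W_1}$. We show that $\mathrm{bh}(TW)\le\beta\Lambda\,\mathrm{bh}(W)$. Let $\pi_i(S)$ be the product $\pi(S)$ with the $i$th factor omitted, and put

$$U_i=\sum_{S\not\ni i}z_{|S|+1}\pi_i(S),\qquad Q_i=\sum_{S\not\ni i}\sqrt{z_{|S|}z_{|S|+2}}\,\pi_i(S).$$

We claim that

$$Z_0Z_1\le\sum_iF_i\bar F_i\,(U_i^2+Q_i^2).\tag{9}$$

Consider a nonzero term $z_{|S|}z_{|S'|+1}\pi(S)\pi(S')$ on the left. If there is an $i\in S\setminus S'$, it equals the term indexed by $(S\setminus\{i\},S')$ in $F_i\bar F_iU_i^2$.

Otherwise $S\subseteq S'$, and by parity $|S'\setminus S|=2j+1$ for some $j\ge0$. Put $d=|S|$. For each $i\in S'\setminus S$, the term indexed by $(S,S'\setminus\{i\})$ in $F_i\bar F_iQ_i^2$ equals the given term times $r_d/r_{d+2j}$. By (L) this factor is at least $1/(2j+1)$, so these $2j+1$ terms cover the given term. No term on the right is used twice, which proves (9).

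It follows that $\sqrt{Z_0Z_1}\le\sum_i\sqrt{F_i\bar F_i}\,(U_i+Q_i)$. Integrate in (1), using $\int F_i=1$, $\int\bar F_i=\lambda$, and $\int\sqrt{F_i\bar F_i}=\beta\,\mathrm{bh}(W)$. Summing over $n$ gives

$$\mathrm{bh}(TW)\le\frac{\beta\,\mathrm{bh}(W)}{\sqrt\mu}\sum_c\frac{z_{c+1}+\sqrt{z_cz_{c+2}}}{c!}=\beta\Lambda\,\mathrm{bh}(W).$$

On the limiting tree, the scheme is the optimal test for two observations through a channel $W$ with $\mathrm{bh}(W)\le(\beta\Lambda)^t$. Since $\min\{a,b\}\le\sqrt{ab}$, its limiting error per node is at most $\frac12\sqrt\mu\,\beta\,\mathrm{bh}(W)^2$. □

## 6. Study of Particular Distributions

### 6.1. Power Laws and Log-Concave Distributions

A power law on an interval of at least two integers has $\kappa>0$. For example, take $p_d\propto d^{-1.36}$ on $\{1,\dots,10\}$. This has the average exponent and approximately the mean degree of the Enron networks in Lee et al. (2015). Direct evaluation gives $\kappa\approx0.436$. Removing the even degrees brings the distribution under Corollary 1, as the next result shows.

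**Proposition 1.** *Let $p$ have support $\{l,l+2,\dots,u\}$. Condition* (L) *holds if $p$ is log-concave along its support. It also holds if $l\ge1$ and $p_d\propto d^{-\alpha}$ with $0\le\alpha\le\log_36\approx1.631$.*

*Proof.* Put $d'=d+2i$. We may assume $d'<u$, since $r_u=0$. Then

$$\frac{r_{d'}^2}{r_d^2}=\frac{(d'+1)(d'+2)}{(d+1)(d+2)}\cdot\frac{p_{d'+2}/p_{d'}}{p_{d+2}/p_d}.$$

The first factor is at most $(2i+1)(i+1)$. In the log-concave case the second is at most one.

For the power law, the second factor is $\big(1+4i/(d(d+2i+2))\big)^\alpha$. For fixed $i$, both factors are largest at $d=1$. With $q=(6i+3)/(2i+3)\in[1,3]$, their product there is

$$(2i+1)^2\,q^{\alpha-2}\,(3+q)/4.$$

The concave function $q^{\log_3(3/2)}$ agrees with $(3+q)/4$ at $q=1$ and $q=3$. Hence $(3+q)/4\le q^{\log_3(3/2)}\le q^{2-\alpha}$. □

This range contains all exponents reported in the main text of Lee et al., which lie between 0.99 and 1.61. The log-concave case includes $p_k=1$, where $\Lambda=\sqrt k$. It also includes $p_2=\delta=1-p_0$, where $\Lambda=\sqrt{2\delta}+\sqrt{1-\delta}$. Unweighted observations have $\beta=\sqrt\lambda$, so we recover the thresholds quoted in §2.

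### 6.2. Condition (L) Cannot Be Dropped

The absence of consecutive degrees does not by itself make Theorem 2 sharp. Take $p_3=\delta=1-p_0$, constant raw scores, and $\lambda=\delta^{-1/2}$. Then $A=0$ and $(\beta\Lambda)^2=3\sqrt\delta$.

The relative entropy of $Y$ given $G$, with respect to an Erdős–Rényi graph with link probability $\lambda/N$, is $m\log(N/\lambda)$. This bounds the mutual information of $G$ and $Y$. The pairing model gives $|\mathcal G|\ge\delta^{-\delta N}(2m/e)^m6^{-\delta N}e^{-o(N)}$. Therefore

$$H(G\mid Y)\ge\log|\mathcal G|-m\log(N/\lambda)\ge\delta N\Big(\tfrac14\log\tfrac1\delta+\tfrac32\log\tfrac3e-\log6\Big)-o(N).$$

For small $\delta$, (4) gives $\mathrm{err}^*>0$, although $\beta\Lambda$ is arbitrarily small.

### 6.3. Using the Degree of Each Node

Lee et al. also suggest forecasting the degree of each individual node. Our proofs determine what an exact forecast would provide.

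**Proposition 2.** *In the model of §3, suppose that the degree of every node in $G$ is also given. For every $p$, the minimum expected number of errors is $o(N)$ if and only if $\beta\sqrt\mu\le1$.*

*Proof.* Maximize the likelihood over graphs with the given degrees. Only $\delta=0$ remains in (6), so $n_k\le(2m)^ke^{-k(k-1)/(2m)}$. Then (5) gives $o(N)$ errors when $\beta\sqrt\mu\le1$.

Conversely, include the true degrees on $V$ in $Y_0$, and include the degree of the node in the output of $T$. In Lemma 1, keep only paths with alternating states. Complementing such a path preserves every degree on it, so the lemma holds with $A$ replaced by zero. In Step 2 of Theorem 2, both posteriors acquire the same degree constraints. In Step 3, the degrees of $G$ are determined by the same data that determine $Y$. The rest of the proof is unchanged. □

Under (L), not knowing which node has which degree thus divides the tolerable noise level by exactly $1+A/\mu$. For a power law with consecutive degrees, it reduces that level from $1/\sqrt\mu$ to zero.

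## 7. Conclusion and Discussion

We have determined how much a known degree distribution can improve on score ordering in a sparse model with bounded degrees and independent scores. With consecutive degrees, a fraction $\kappa$ of the errors survives any improvement in estimating the distribution or solving the program. Without them, the formulation of Lee et al. corrects almost all errors at low noise. Under (L), it does so up to the largest noise level that any method can tolerate.

These results count wrong links. They do not evaluate the AUC values measured on real networks, where scores are dependent and may already reflect node degrees. We have also not determined the threshold for distributions that have no consecutive degrees but violate (L). The example in §6.2 shows that a formula other than $1/\Lambda$ is needed for some of them.
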